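# The Best Data Order for Distributed Shuffling over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize an average of $N=nm$ smooth functions on $\mathbb R^p$ by alternating incremental gradient steps with gossip. In distributed random reshuffling (D-RR), each agent visits its $m$ samples in a random order. We determine what the best order can achieve. The answer depends on a single number $\Gamma$, the expected number of visits of the gossip random walk to its starting point during a horizon set by the dimension.

We give a distributed balanced shuffling (D-BS) algorithm. After $T$ epochs, its sampling error is $\tilde{\mathcal O}(\Gamma/(mT)^2)$ for strongly convex costs and $\tilde{\mathcal O}(\Gamma^{1/3}/(mT)^{2/3})$ for nonconvex costs. We also prove lower bounds for every sequence of orders. They cover all stepsize schedules in $[0,1/L]$ in the strongly convex case and constant stepsizes in the nonconvex case. The bounds match up to logarithms on vertex-transitive networks, and on every network once $p$ and $N$ are large. In the latter regime the optimal squared error is $\tilde\Theta(\min\{p,N\}/(NT)^2)$. The network then matches the best order on a single machine, and it improves on D-RR by a factor $\tilde\Omega(N/p)$.

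## I. Introduction

We study the problem

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{a=1}^m f_{i,a}(x),\tag{1}$$

where agent $i$ holds the $m\ge2$ components $f_{i,a}$ and communicates only with its neighbors. Huang, Li, Milzarek, Pu and Qiu [1] proposed to solve (1) by

$$x_{i,t}^{\ell+1}=\sum_{j=1}^n w_{ij}\Big(x_{j,t}^{\ell}-\alpha_t\nabla f_{j,\pi^j_\ell}(x_{j,t}^{\ell})\Big),\qquad \ell=0,\dots,m-1.\tag{2}$$

Here $t$ is the epoch, $W=[w_{ij}]$ is a mixing matrix, and $\pi^j$ is a permutation of the samples of agent $j$. Their D-RR method draws the permutations uniformly and independently in each epoch. It matches centralized random reshuffling (RR) in its dependence on $T$, at the price of factors that depend on the network.

The advantage of D-RR over distributed stochastic gradient descent comes entirely from the order of the data. A random permutation, however, makes the sampling errors cancel only at the end of an epoch, and only within one agent. The errors might be made to cancel sooner, and across agents. This leads to the following question: *What is the best convergence rate that any choice of orders gives to (2), and can the agents find such orders without a server?*

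### A. Related Work

On one machine, RR has squared error $\tilde{\mathcal O}(1/(mT^2))$ for strongly convex costs [3]; see [4] for recent results with few epochs. With a server and $n$ workers, the tight rate for large $T$ is $\tilde\Theta(1/(nmT^2))$ [5]. Over networks, combining RR with gradient tracking or exact diffusion improves the dependence of [1] on the spectral gap $1-\rho$ [2]. Variance reduction gives linear convergence by changing the update [6], whereas we keep the update (2).

GraB [7] improves on RR on one machine by balancing gradients, following the herding reduction of [9]. Herding at the minimizer is studied in [16]. The closest algorithm to ours is CD-GraB [8]. It attains the rates $\tilde{\mathcal O}((nmT)^{-2})$ and $\tilde{\mathcal O}((nmT)^{-2/3})$ with a central server and a common iterate. Its constants use the maximum norm and can hide a dependence on $p$.

Lower bounds for arbitrary orders are known on one machine with a constant stepsize. They are $\Omega(1/(m^3T^2))$ [14] and $\Omega(1/(m^2T^2))$ [15], and neither grows with the dimension. For decentralized methods that sample with replacement, network measures finer than the spectral gap appear in [17], [18].

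| Method | Strongly convex | Nonconvex |
|---|---|---|
| D-RR [1] | $\mathcal O\big(\frac1{(1-\rho)^3mT^2}\big)$ | $\mathcal O\big(\frac1{(1-\rho)T^{2/3}}\big)$ |
| GT-RR, ED-RR [2] | $\mathcal O\big(\frac1{(1-\rho)mT^2}\big)$ | $\mathcal O\big(\frac1{((1-\rho)m)^{1/3}T^{2/3}}\big)$ |
| RR with a server [5] | $\tilde\Theta\big(\frac1{nmT^2}\big)$ | – |
| D-BS | $\tilde{\mathcal O}\big(\frac{\Gamma}{m^2T^2}\big)$ | $\tilde{\mathcal O}\big(\frac{\Gamma^{1/3}}{(mT)^{2/3}}\big)$ |
| Any orders in (2) | $\tilde\Omega\big(\frac{\Gamma_-}{m^2T^2}\big)$ | $\tilde\Omega\big(\frac{\Gamma_-^{1/3}}{(mT)^{2/3}}\big)$ |

*Table I. Leading terms. The first two rows are as reported in [2]. The last two rows are proved here and omit an additive heterogeneity term. On vertex-transitive networks $\Gamma_-=\Gamma$.*

### B. Main Contributions

Let $G(k)$ be the expected number of visits of the random walk $W$ to its starting point at times $0,\dots,k-1$. Orders chosen without looking at the data incur a squared error of order at least $G(m)/(mT)^2$. We show that the best orders replace the horizon $m$ by the solution $\tau$ of

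$$\tau^2\approx p\,G(\tau)$$

whenever this solution is smaller than $m$. We write $\Gamma=G(\tau)$.

First, D-BS attains this horizon (Theorems 1 and 2). The agents coordinate their permutations through gossip and store a constant number of vectors.

Second, no orders attain a shorter horizon, up to a logarithm (Theorems 3 and 4). In the strongly convex case, one fixed problem defeats all orders and all stepsize schedules at once, and the dependence on the condition number is tight. For $n=1$, this strengthens the bound of [15] by a factor $\min\{p,m\}/\ln m$ and extends it to varying stepsizes.

Third, the network drops out of the rate when $p$ and $N$ are large (Corollary 1). For $p\le N$, the squared error after $K=mT$ steps is then $\tilde\Theta(p/(nK)^2)$, which decreases quadratically in the number of agents. For $p\ge N$, independent uniform shuffles are optimal among all orders, up to logarithms.

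### C. Notation

Bold letters denote $n\times p$ matrices with one row per agent, and $\bar x$ is the average of the rows of $\mathbf x$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\kappa=L/\mu$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. Tildes hide powers of $\ln N$.

### D. Organization

Section II introduces D-BS and outlines its analysis. Sections III and IV treat strongly convex and nonconvex costs. Section V proves the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. A Distributed Balanced Shuffling Algorithm

**Assumption 1.** The graph is undirected and connected. The matrix $W$ is symmetric, nonnegative and stochastic, its positive off-diagonal entries correspond to the edges, and $w_{ii}\ge1/2$ for all $i$.

The last condition can be enforced by replacing $W$ with $(I+W)/2$. It places the eigenvalues of $W$ in $[0,1]$. Let $\rho<1$ be the spectral norm of $W-\mathbf 1\mathbf 1^\top/n$.

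**Definition 1.** Let $G_i(k)=\sum_{j=0}^{k-1}(W^j)_{ii}$, $G=\max_iG_i$ and $G_-=\min_iG_i$. Set

$$\tau=\max\{k\in[m]:k^2\le pG(k)\},\qquad\Gamma=G(\tau).$$

Define $\tau_-$ and $\Gamma_-$ in the same way from $G_-$.

**Lemma 1.** Under Assumption 1, the following hold.

(i) $G$ and $G_-$ are nondecreasing and equal $1$ at $k=1$. The ratios $G(k)/k$ and $G_-(k)/k$ are nonincreasing.

(ii) We have
$$\frac{\min\{p,N\}}{2n^2}\le\Gamma_-\le\Gamma\le\frac{\min\{p,N\}}{n^2}+\frac2{1-\rho}.$$

(iii) If $G\le\vartheta G_-$, then $\Gamma\le4\vartheta^2\Gamma_-$.

*Proof.* See Appendix A. ∎

### A. Algorithm

D-BS works in stages and keeps its permutations fixed within a stage. It builds them by repeatedly halving the set of positions $\{0,\dots,m-1\}$. A *block* $B$ is an interval of positions that arises in this way. Its first $\lceil|B|/2\rceil$ positions form $B'$, and the rest form $B''$. A block is *large* if $|B|>\tau$ and *small* otherwise.

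Let $\sigma>0$ be the noise bound of Assumption 2 or 3 below. Put

$$H=\frac1\tau\sum_{j=0}^{\tau-1}W^j,\qquad h=\max_iH_{ii}=\frac\Gamma\tau,\qquad b=6\ln N.$$

Given a reference point $x$, let $v_i(a,a')$ be the projection of $\frac12(\nabla f_{i,a}(x)-\nabla f_{i,a'}(x))$ onto the ball of radius $\sigma$ centered at $0$. Write $\operatorname{clip}$ for the projection onto $[-1,1]$.

**Algorithm 1: Distributed Balanced Shuffling (D-BS).** All agents start at $x_0$. For stages $r=0,\dots,R-1$:

1. Replace each iterate by the network average $x^{(r)}$, computed along a spanning tree.
2. Assign all samples to the block $\{0,\dots,m-1\}$. Apply Algorithm 2 to this block with reference point $x^{(r)}$.
3. Run $T_r$ epochs of (2) with the resulting permutations and stepsize $\alpha^{(r)}$.

**Algorithm 2: Split$(B)$.** If $|B|=1$, stop. Otherwise:

1. If $|B|$ is odd, each agent independently sends a uniformly random one of its samples in $B$ to $B'$. Each agent then groups its remaining samples in $B$ into $|B''|$ random pairs $(a,a')$.
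2. If $B$ is small, give each pair an independent fair sign $\epsilon$.
3. If $B$ is large, set $q_j=d_j=0$ for all $j$. Then, for $i=1,\dots,n$:
   - Agent $i$ goes through its pairs. With $v=v_i(a,a')$, it draws $\epsilon\in\{\pm1\}$ with mean
   $$-\operatorname{clip}\Big(\frac{\langle q_i+H_{ii}d_i,\,v\rangle}{2bh\sigma^2}\Big)$$
   and adds $\epsilon v$ to $d_i$.
   - The network runs $\tau-1$ gossip rounds, starting from $d_i$ at agent $i$ and $0$ elsewhere. Each agent $j$ adds the time average of its values, which is $H_{ji}d_i$, to $q_j$.
4. In each pair, send $a$ to $B'$ and $a'$ to $B''$ if $\epsilon=1$, and the reverse otherwise.
5. Apply Split$(B')$ and Split$(B'')$.

**Remark 1 (Cost).** The children of a large block have at least $\tau/2$ positions, so there are fewer than $2m/\tau$ large blocks. Computing the orders therefore takes at most $2nm$ gossip rounds. It also takes at most $nm\lceil\log_2m\rceil$ gradient evaluations, performed one after another. Averaging takes at most $2n$ rounds.

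We always choose $T_r\ge n\lceil\log_2m\rceil$. Steps 1 and 2 of Algorithm 1 then increase the running time and the communication by at most a constant factor. If $\tau=m$, which holds when $p\ge N$, there are no large blocks and the permutations are independent and uniform.

**Remark 2 (Intuition).** Over $k$ steps, uncoordinated sampling errors accumulate to a squared size of about $\sigma^2G(k)$ per agent. They are spread over about $pnG(k)/k$ directions in $\mathbb R^{n\times p}$. In the same time, the agents make $nk$ choices of samples. Cancellation becomes possible when the choices outnumber the directions, that is, when $k\gtrsim\tau$.

### B. Roadmap: Strongly Convex Case

**Assumption 2.** Each $f_{i,a}$ is $\mu$-strongly convex and $L$-smooth. At the minimizer $x=x^*$ of $f$,

$$\max_{i,a}\|\nabla f_{i,a}(x)-\nabla f_i(x)\|\le\sigma,\qquad\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2.\tag{3}$$

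Consider vectors $g_{i,a}$ with $\sum_{i,a}g_{i,a}=0$. Let $\mathbf g^\ell$ have rows $g_{i,\pi^i_\ell}$, extended periodically in $\ell$. The *response* of the network is the unique $m$-periodic solution of

$$\mathbf s^{\ell+1}=W(\mathbf s^\ell+\mathbf g^\ell),\qquad\mathbf 1^\top\mathbf s^0=0.\tag{4}$$

Existence and uniqueness follow by diagonalizing $W$. The analysis has three steps.

(i) We bound the imbalance left by one split (Lemmas 2 and 3).

(ii) We combine the splits to bound the response (Lemma 4).

(iii) We show that the iterates follow $\mathbf 1(x^*)^\top-\alpha\mathbf s^\ell$ (Lemma 5), and we sum over the stages.

### C. Roadmap: Nonconvex Case

**Assumption 3.** Each $f_{i,a}$ is $L$-smooth, (3) holds at every $x$, and $f(x_0)-\inf f\le\Delta$.

Here we apply Lemma 4 to the gradients at the reference point. It shows that a whole stage acts as one inexact gradient step (Lemma 6).

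## III. Convergence Analysis: Strongly Convex Case

### A. Supporting Lemmas

The first lemma is a form of the self-balancing walk of Alweiss, Liu and Sawhney [10]. Its proof follows [11].

**Lemma 2.** Let $u_1,\dots,u_M$ be fixed vectors of norm at most $1$, and let $b\ge6\ln(2M)$. Set $w_0=0$ and $w_k=w_{k-1}+\epsilon_ku_k$, where the sign $\epsilon_k$ has conditional mean $-\operatorname{clip}(\langle w_{k-1},u_k\rangle/b)$. Then $\mathbb E\epsilon_k=0$ for all $k$, and

$$\mathbb E\langle\theta,w_M\rangle^2\le2b\|\theta\|^2\quad\text{for all }\theta.$$

*Proof.* See Appendix B. ∎

Fix the reference point. Call deterministic vectors $g_{i,a}$, with local means $\bar g_i$, *$\eta$-admissible* if for all $i,a,a'$,

$$\sum_i\bar g_i=0,\quad\frac1n\sum_i\|\bar g_i\|^2\le\zeta^2,\quad\|g_{i,a}-\bar g_i\|\le\sigma,\quad\Big\|\frac{g_{i,a}-g_{i,a'}}2-v_i(a,a')\Big\|\le\eta.$$

The *imbalance* of a block with $|B|\ge2$ is

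$$\boldsymbol\delta_B=\sum_{\ell\in B'}\mathbf g^\ell-\frac{|B'|}{|B|}\sum_{\ell\in B}\mathbf g^\ell.$$

It is determined as soon as $B$ has been split. The next lemma shows that no split is much worse than a random one. It also shows that the imbalance in the slowly mixing modes stops growing at length $\tau$.

**Lemma 3.** Let the vectors be $\eta$-admissible, and let $W\phi=\lambda\phi$ with $\|\phi\|=1$. Conditionally on all earlier splits, $\mathbb E\boldsymbol\delta_B=0$ and

$$\mathbb E\|\phi^\top\boldsymbol\delta_B\|^2\le Cb\,(\sigma^2+\eta^2)|B''|.\tag{5}$$

If $B$ is large and $\lambda\ge1-1/\tau$, then also

$$\mathbb E\|\phi^\top\boldsymbol\delta_B\|^2\le Cb\,(\sigma^2\tau+\eta^2|B''|).\tag{6}$$

*Proof.* See Appendix C. ∎

### B. Preliminary Results

**Lemma 4.** There is a universal constant $C_1\ge1$ such that, for $\eta$-admissible vectors and every $\ell$,

$$\frac1n\mathbb E\|\mathbf s^\ell\|^2\le V+C_1\eta^2G(m)\ln N,\qquad V:=C_1\sigma^2\Gamma\ln^2N+\frac{\zeta^2}{(1-\rho)^2}.$$

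*Proof.* See Appendix D. ∎

The next proof uses the moving limit points of [3]. They were applied to the network average in [1]. We give each agent its own limit points, which removes the need for a separate consensus estimate.

**Lemma 5.** Let Assumptions 1 and 2 hold. Consider a stage with reference point $x$, stepsize $\alpha\le1/L$ and $K$ steps. Its final iterate satisfies

$$\frac1n\mathbb E\|\mathbf x^K-\mathbf 1(x^*)^\top\|^2\le\big(2e^{-\alpha\mu K}+6C_1\kappa\alpha^2L^2G(m)\ln N\big)\|x-x^*\|^2+6\kappa\alpha^2V.$$

*Proof.* Take $g_{i,a}=\nabla f_{i,a}(x^*)$. The vectors $(g_{i,a}-g_{i,a'})/2$ lie in the ball of radius $\sigma$, and projection is nonexpansive. Hence the $g_{i,a}$ are $\eta$-admissible with $\eta=L\|x-x^*\|$. Let $S^2$ be the bound in Lemma 4.

Set $\mathbf y^\ell=\mathbf 1(x^*)^\top-\alpha\mathbf s^\ell$. By (4), $\mathbf y^{\ell+1}=W(\mathbf y^\ell-\alpha\mathbf g^\ell)$. For a component $\varphi$, let $D(y,z)=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle$. Then

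$$\langle\nabla\varphi(z)-\nabla\varphi(x^*),z-y\rangle=D(y,z)+D(z,x^*)-D(y,x^*).$$

Strong convexity and smoothness give

$$D(y,z)\ge\tfrac\mu2\|z-y\|^2,\quad D(z,x^*)\ge\tfrac1{2L}\|\nabla\varphi(z)-\nabla\varphi(x^*)\|^2,\quad D(y,x^*)\le\tfrac L2\|y-x^*\|^2.$$

Since $\alpha\le1/L$, it follows that

$$\|z-y-\alpha(\nabla\varphi(z)-\nabla\varphi(x^*))\|^2\le(1-\alpha\mu)\|z-y\|^2+\alpha L\|y-x^*\|^2.$$

We apply this to each agent. Since $W$ is nonexpansive,

$$\|\mathbf x^{\ell+1}-\mathbf y^{\ell+1}\|^2\le(1-\alpha\mu)\|\mathbf x^\ell-\mathbf y^\ell\|^2+\alpha^3L\|\mathbf s^\ell\|^2.$$

Unrolling and using $\mathbf 1^\top\mathbf s^0=0$ gives

$$\frac1n\mathbb E\|\mathbf x^K-\mathbf y^K\|^2\le e^{-\alpha\mu K}\big(\|x-x^*\|^2+\alpha^2S^2\big)+\kappa\alpha^2S^2.$$

The claim follows from $\|\mathbf x^K-\mathbf 1(x^*)^\top\|^2\le2\|\mathbf x^K-\mathbf y^K\|^2+2\alpha^2\|\mathbf s^K\|^2$. ∎

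### C. Main Results: Strongly Convex Case

**Theorem 1.** Let Assumptions 1 and 2 hold. Choose an integer

$$T_0\ge\max\Big\{n\lceil\log_2m\rceil,\ \frac{40}m\sqrt{C_1\kappa^3G(m)\ln N}\Big\},$$

and set $T_r=2^rT_0$ and $\alpha^{(r)}=4/(\mu mT_r)$. After $T=(2^R-1)T_0$ epochs, D-BS satisfies

$$\frac1n\sum_{i=1}^n\mathbb E\|x_{i,T}-x^*\|^2\le\frac{768\,\kappa}{\mu^2m^2T^2}\Big(C_1\sigma^2\Gamma\ln^2N+\frac{\zeta^2}{(1-\rho)^2}\Big)+\Big(\frac{T_0}T\Big)^3\|x_0-x^*\|^2.$$

*Proof.* Let $E_r$ be the left-hand side after $r$ stages. Averaging does not increase it. The choice of $T_0$ gives $\alpha^{(r)}\le1/L$, and it makes each of the two coefficients of $\|x-x^*\|^2$ in Lemma 5 at most $1/16$. Thus

$$E_{r+1}\le\frac{E_r}8+\frac{96\kappa V}{(\mu mT_r)^2}.$$

Summing the geometric series gives $E_R\le8^{-R}E_0+192\kappa V/(\mu mT_{R-1})^2$. Finally, $T\le2T_{R-1}$ and $2^R\ge T/T_0$. ∎

## IV. Convergence Analysis: Nonconvex Case

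### A. Supporting Lemma

**Lemma 6.** Let Assumptions 1 and 3 hold. Consider a stage with reference point $x$, stepsize $\alpha$ and $K$ steps, where $\alpha LK\le1/4$. Then

$$\mathbb Ef(\bar x^K)\le f(x)-\frac{\alpha K}4\|\nabla f(x)\|^2+\frac{15}2\alpha^3KL^2V.$$

*Proof.* The vectors $g_{i,a}=\nabla f_{i,a}(x)-\nabla f(x)$ are $0$-admissible. The sequence

$$\mathbf y^\ell=\mathbf 1(x-\alpha\ell\nabla f(x))^\top-\alpha\mathbf s^\ell$$

obeys (2) with all gradients evaluated at $x$. Write $\|\mathbf a\|_*=(\mathbb E\|\mathbf a\|^2/n)^{1/2}$ and $D=\max_{\ell\le K}\|\mathbf x^\ell-\mathbf 1x^\top\|_*$. Smoothness and Lemma 4 give

$$\|\mathbf x^\ell-\mathbf y^\ell\|_*\le\alpha\sqrt V+\alpha LKD,\qquad\|\mathbf y^\ell-\mathbf 1x^\top\|_*\le\alpha K\|\nabla f(x)\|+\alpha\sqrt V.$$

Hence $LD\le\frac13\|\nabla f(x)\|+\frac83\alpha L\sqrt V$, and so $L^2D^2\le\frac12\|\nabla f(x)\|^2+15\alpha^2L^2V$.

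A stage consists of whole epochs. Therefore $\bar x^K=x-\alpha K(\nabla f(x)+\xi)$ for an error $\xi$ with $\mathbb E\|\xi\|^2\le L^2D^2$. Since $\alpha KL\le1$, smoothness gives

$$f(\bar x^K)\le f(x)-\frac{\alpha K}2\|\nabla f(x)\|^2+\frac{\alpha K}2\|\xi\|^2.$$

Taking expectations completes the proof. ∎

### B. Main Results: Nonconvex Case

**Theorem 2.** Let Assumptions 1 and 3 hold. Set $T_r=T_0=n\lceil\log_2m\rceil$ and $T=RT_0$, and use the constant stepsize

$$\alpha=\min\Big\{\frac1{4LmT_0},\Big(\frac\Delta{L^2VmT}\Big)^{1/3}\Big\}.$$

Then D-BS satisfies

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^{(r)})\|^2\le34\Big(\frac{L\Delta\sqrt V}{mT}\Big)^{2/3}+\frac{16L\Delta T_0}T.$$

*Proof.* Summing Lemma 6 over the stages bounds the left-hand side by $4\Delta/(\alpha mT)+30\alpha^2L^2V$. It remains to substitute $\alpha$. ∎

## V. Lower Bounds for All Orders

A *run* starts all agents at a common point $x_0$ and performs $T$ epochs of (2). The permutations and the stepsizes $\alpha_t\in[0,1/L]$ are arbitrary, and they may be chosen with full knowledge of the problem. Between epochs, the iterates may be mixed by any doubly stochastic matrix at no cost. Both D-BS and D-RR with such stepsizes produce runs. Assumption 1 is in force throughout this section.

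### A. Supporting Lemmas

For a window of $k$ consecutive positions $\ell,\dots,\ell+k-1$ within an epoch, define

$$\Xi=\frac1n\sum_{i=1}^n\Big\|\Big(\sum_{j=1}^kW^j\mathbf g^{\ell+k-j}\Big)_i\Big\|.$$

For an integer $1\le k_0\le m/2$, we say that the *$(Q,k_0)$ window condition* holds if $\Xi\ge Qk/k_0$ for every window of length $k\le k_0$.

**Lemma 7.** There is a universal constant $C_2\ge5$ such that the following holds whenever $p\ge C_2\ln m$. There is a distribution of vectors $g_{i,a}\in\mathbb R^{p-2}$, with $\|g_{i,a}\|\le\sigma$ and $\sum_ag_{i,a}=0$, that has two properties.

(i) For any fixed permutations and any window of length $k\le m/2$, we have $\mathbb E\Xi\ge\sigma\sqrt{G_-(k)}/12$.

(ii) Some realization satisfies the $(Q,k_0)$ window condition for all permutations simultaneously, with $k_0\le\tau_-$ and $Q^2\ge c\sigma^2\Gamma_-/\ln m$.

*Proof.* See Appendix E. ∎

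We now convert these unavoidable fluctuations into a drift of the network average. Asymmetric curvature was used for this purpose in [13], [15]. We use a cone, which responds to fluctuations in every direction.

Write $x=(u,y,w)\in\mathbb R^{p-2}\times\mathbb R\times\mathbb R$. Let $\kappa\ge2$, $0<\nu\le L$ and $\mathcal C=\{(u,y):y\ge\sqrt\kappa\|u\|\}$. Given vectors with $\sum_{i,a}g_{i,a}=0$, set

$$f_{i,a}(x)=\frac\mu2(\|u\|^2+y^2)+\frac L4\operatorname{dist}^2((u,y),\mathcal C)+\langle g_{i,a},u\rangle+\frac\nu2w^2.\tag{7}$$

These functions are convex, $L$-smooth, and $\mu$-strongly convex in $(u,y)$. Their average is minimized at $0$.

**Lemma 8.** Consider a run on (7) with $y_0\ge0$ in which the $(Q,k_0)$ window condition holds. Let $\theta_t=(1-\frac32\alpha_t\mu)^m$. Then the averages at the ends of the epochs satisfy

$$\bar y_{t+1}\ge\theta_t\bar y_t+(1-\theta_t)\frac{\sqrt\kappa\,Q}{108}\min\Big\{\alpha_t,\frac1{2Lk_0}\Big\}.\tag{8}$$

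If the stepsizes are deterministic and the window condition holds for $\mathbb E\Xi$, then (8) holds in expectation.

*Proof.* See Appendix F. ∎

### B. Main Results: Lower Bounds

**Theorem 3.** Let $\kappa\ge2$, $p\ge C_2\ln m$ and $r_0>0$. In each case below, there are a problem satisfying Assumption 2 and a point $x_0$ with $\|x_0-x^*\|=r_0$ for which the stated bound holds.

(i) *All orders.* On one problem with $\zeta=0$, every run with $T\ge\kappa\tau/m$ satisfies

$$\|\bar x_T-x^*\|^2\ge c\min\Big\{r_0^2,\ \frac{\kappa\sigma^2\Gamma_-}{\mu^2m^2T^2\ln m}\Big\}.$$

(ii) *Orders that ignore the data.* Fix $T\ge\kappa$, the stepsizes and the joint law of the permutations in advance. On some problem with $\zeta=0$,

$$\mathbb E\|\bar x_T-x^*\|^2\ge c\min\Big\{r_0^2,\ \frac{\kappa\sigma^2G_-(m)}{\mu^2m^2T^2}\Big\}.$$

(iii) *Heterogeneity.* Suppose that $\rho\ge1/2$ and $m\ge4/(1-\rho)$. Let $W\phi=\rho\phi$ with $\|\phi\|^2=n$. On one problem, every run with $T\ge\kappa$ satisfies

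$$\|\bar x_T-x^*\|^2\ge c\min\Big\{r_0^2,\ \Big(\frac{\|\phi\|_1}n\Big)^2\frac{\kappa\zeta^2}{(1-\rho)^2\mu^2m^2T^2}\Big\}.$$

*Proof.* Use (7) with $\nu=\mu$ and $x_0=(0,r_0,0)$. Suppose that the $(Q,k_0)$ window condition holds and that $mT\ge\kappa k_0$.

Unrolling (8) bounds $\bar y_T$ below by a convex combination of $r_0$ and the $T$ numbers $\frac{\sqrt\kappa Q}{108}\min\{\alpha_t,\frac1{2Lk_0}\}$. The weight of epoch $t$ is at most $1-\theta_t\le\frac32\alpha_t\mu m$. Hence the epochs with $\alpha_t<1/(3\mu mT)$ have total weight at most $1/2$. Since $1/(3\mu mT)\le1/(2Lk_0)$, we obtain

$$\bar y_T\ge\frac12\min\Big\{r_0,\ \frac{\sqrt\kappa\,Q}{324\,\mu mT}\Big\}.\tag{9}$$

Part (i) follows from (9) and Lemma 7(ii).

For (ii), draw the vectors as in Lemma 7, independently of the permutations. By Lemmas 7(i) and 1(i), the window condition holds in expectation with $k_0=\lfloor m/2\rfloor$ and $Q^2=\sigma^2G_-(k_0)/144\ge\sigma^2G_-(m)/432$. Thus (9) holds in expectation. It then holds, in expectation over the permutations, for some realization of the vectors. Jensen's inequality gives the claim.

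For (iii), take $g_{i,a}=\zeta\phi_ie_1$. Every window of length $k$ has $\Xi=\zeta\frac{\|\phi\|_1}n\sum_{j=1}^k\rho^j$. The window condition therefore holds with $k_0=\lceil1/(1-\rho)\rceil$ and $Q=\zeta\|\phi\|_1/(4n(1-\rho))$. ∎

**Remark 3.** On rings, tori and hypercubes with uniform edge weights, $\phi$ can be chosen with $\|\phi\|_\infty\le\sqrt2$. Then $\|\phi\|_1/n\ge1/\sqrt2$, so the heterogeneity term in Theorem 1 is also sharp under the conditions of (iii).

**Theorem 4.** Let $p\ge C_2\ln m$. For every sufficiently large $T$, there is a problem satisfying Assumption 3 with $\zeta=0$ on which every run with a constant stepsize satisfies

$$\min_{0\le t\le T}\|\nabla f(\bar x_t)\|^2\ge c\Big(\frac{L\Delta\sigma}{mT}\sqrt{\frac{\Gamma_-}{\ln m}}\Big)^{2/3}.$$

*Proof.* Take the vectors of Lemma 7(ii), and set

$$\varepsilon=\Big(\frac{L\Delta Q}{mT}\Big)^{2/3},\qquad\nu=\frac\varepsilon\Delta,\qquad\alpha_*=\frac1{2\nu mT}=\frac{\sqrt\varepsilon}{2LQ}.$$

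For large $T$ we have $\nu\le L$ and $\alpha_*\le1/(2Lk_0)$. Use (7) with $\mu=L/2$, starting from $u_0=0$, $y_0=\sqrt{2\Delta/L}$ and $w_0=\sqrt{\Delta/\nu}$. Then $f(x_0)-\min f=\Delta$.

If $\alpha\le\alpha_*$, then $\bar w_t\ge(1-\alpha\nu)^{mT}w_0\ge w_0/2$. Hence $\|\nabla f(\bar x_t)\|^2\ge\nu^2w_0^2/4=\varepsilon/4$.

If $\alpha>\alpha_*$, then (8) gives $\bar y_t\ge\min\{y_0,Q\alpha_*/108\}\ge\sqrt\varepsilon/(216L)$ for all $t$. Strong convexity in $(u,y)$ gives $\|\nabla f(\bar x_t)\|\ge\frac L2\bar y_t\ge c\sqrt\varepsilon$. ∎

**Corollary 1.** Let $p\ge C_2\ln m$ and $\kappa\ge2$, and let $T\to\infty$. The best worst-case errors attainable by runs of (2) are as follows, with constant stepsizes understood in the nonconvex case.

(i) Suppose that $G\le\vartheta G_-$ for a constant $\vartheta$ and that $\zeta^2\le(1-\rho)^2\sigma^2\Gamma$. Then the optimal squared distance and squared gradient norm are

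$$\tilde\Theta\Big(\frac{\kappa\sigma^2\Gamma}{\mu^2m^2T^2}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\Big(\frac{L\Delta\sigma\sqrt\Gamma}{mT}\Big)^{2/3}\Big).$$

(ii) On any network with $\min\{p,N\}\ge n^2(1+\zeta^2/\sigma^2)/(1-\rho)^2$, they are

$$\tilde\Theta\Big(\frac{\kappa\sigma^2\min\{p,N\}}{\mu^2N^2T^2}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\Big(\frac{L\Delta\sigma\sqrt{\min\{p,N\}}}{NT}\Big)^{2/3}\Big).$$

D-BS attains each of these rates.

*Proof.* Combine Theorems 1–4 with Lemma 1(ii) and (iii). ∎

**Remark 4.** Part (ii) includes the case of one agent that holds all $N$ samples. The network thus matches the best single-machine order, epoch for epoch, with $n$ times fewer steps. Since $G_-(m)\ge m/n$, Theorem 3(ii) shows that D-RR has worst-case error $\Omega(\kappa\sigma^2/(\mu^2NT^2))$. This is larger by a factor $\tilde\Omega(N/p)$.

**Remark 5.** Standard estimates of return probabilities give the following values for lazy uniform weights.

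| Network | $G(k)$ | $\Gamma$ |
|---|---|---|
| Ring | $\asymp\sqrt k+k/n$ | $\asymp\min\{p^{1/3}+p/n^2,\ \sqrt m+m/n\}$ |
| Square torus | $\asymp\ln(2k)+k/n$ | $\asymp\ln(2\min\{p,m\})+\min\{p,N\}/n^2$ |
| Expander | $\asymp1+k/n$ | $\asymp1+\min\{p,N\}/n^2$ |

## VI. Conclusions

The best data order for the distributed shuffling update is governed by the return probabilities of the network up to the horizon $\tau$. The agents can attain this horizon without a server, and no order improves on it by more than logarithmic factors.

Some gaps remain. The matching bounds differ by a factor of up to $\mathcal O(\ln^3N)$, and $\Gamma$ can be much larger than $\Gamma_-$ on irregular networks in low dimension. The nonconvex lower bound covers only constant stepsizes. Algorithm 2 uses a known uniform noise bound, and its agents take turns, so its cost is amortized only after about $n\log m$ epochs. We have not tested the method numerically.

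## Appendix

### A. Proof of Lemma 1

Since the spectrum of $W$ lies in $[0,1]$, the sequence $(W^j)_{ii}$ is nonincreasing and satisfies $1/n\le(W^j)_{ii}\le1/n+\rho^j$. This gives (i), and also

$$k/n\le G_-(k)\le G(k)\le k/n+1/(1-\rho).$$

For (ii), note that $\tau_-\le\tau$, so $\Gamma_-\le\Gamma$. If $\tau_-=m$, then $\Gamma_-\ge N/n^2$. Otherwise $(\tau_-+1)^2>p(\tau_-+1)/n$, so $\Gamma_-\ge\tau_-/n\ge p/(2n^2)$. The upper bound follows from $\Gamma\le\tau/n+1/(1-\rho)$, together with $\tau\le m$ and

$$\frac\tau n\le\frac{\sqrt{p\Gamma}}n\le\frac\Gamma2+\frac p{2n^2}.$$

For (iii), part (i) gives $\Gamma\le\vartheta G_-(\tau)\le\vartheta(\tau/\tau_-)\Gamma_-$. If $\tau_-=m$, then $\tau=\tau_-$. Otherwise $p\Gamma_-<(\tau_-+1)^2\le4\tau_-^2$. In that case $\tau^2\le p\Gamma\le4\vartheta\tau\tau_-$, so $\tau/\tau_-\le4\vartheta$. ∎

### B. Proof of Lemma 2

The law of the signs is invariant under flipping all of them, so $\mathbb E\epsilon_k=0$.

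Define an auxiliary walk $\tilde w_k$ by the same rule, with one change. Whenever $|\langle\tilde w_{k-1},u_k\rangle|>b$, it uses the real number $-\langle\tilde w_{k-1},u_k\rangle/b$ in place of a sign. In all cases,

$$\tilde w_k=(I-u_ku_k^\top/b)\tilde w_{k-1}+\xi_ku_k,$$

where $\xi_k$ conditionally has mean zero and lies in an interval of length $2$.

We claim that $\mathbb Ee^{\langle\theta,\tilde w_k\rangle}\le e^{b\|\theta\|^2/2}$. This follows by induction from Hoeffding's lemma and

$$b\|(I-u_ku_k^\top/b)\theta\|^2+\langle\theta,u_k\rangle^2=b\|\theta\|^2-\Big(1-\frac{\|u_k\|^2}b\Big)\langle\theta,u_k\rangle^2\le b\|\theta\|^2.$$

In particular, $\mathbb E\langle\theta,\tilde w_M\rangle^2\le b\|\theta\|^2$ and $\mathbb P(|\langle\tilde w_{k-1},u_k\rangle|>b)\le2e^{-b/2}$.

Couple the two walks so that they agree until the threshold $b$ is first exceeded. They then differ with probability at most $2Me^{-b/2}\le1/(4M^2)$. Since $\|w_M\|\le M$, we obtain $\mathbb E\langle\theta,w_M\rangle^2\le(b+\frac14)\|\theta\|^2$. ∎

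### C. Proof of Lemma 3

The imbalance does not change if we replace $g_{i,a}$ by $z_{i,a}=g_{i,a}-\bar g_i$. Write $\boldsymbol\delta_B=\mathbf d+\mathbf d'+\mathbf r$. The first two terms have rows

$$d_i=\sum\epsilon\,v_i(a,a'),\qquad d_i'=\sum\epsilon\Big(\frac{g_{i,a}-g_{i,a'}}2-v_i(a,a')\Big),$$

where the sums run over the pairs of agent $i$. If $|B|$ is even, then $r_i=0$. Otherwise $r_i$ is half the difference between the $z$-vector of the unpaired sample and the mean of the agent's $z$-vectors in $B$. The $r_i$ are independent and centered, with $\|r_i\|\le\sigma$. Hence $\mathbb E\|\phi^\top\mathbf r\|^2\le\sigma^2$.

Now condition also on Step 1 of Algorithm 2, and suppose that $B$ is large. Number the $M\le N/2$ pairs in the order in which they are processed. If pair $k$ belongs to agent $i$ and has vector $v$, set

$$u_k=\frac1{\sqrt2}\Big(\frac{H^{1/2}e_iv^\top}{\sigma\sqrt h},\ e_k\Big)\in\mathbb R^{n\times p}\times\mathbb R^M.$$

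The device of appending unit vectors comes from [12]. We have $\|u_k\|\le1$ and

$$\langle w_{k-1},u_k\rangle=\frac{\langle q_i+H_{ii}d_i,v\rangle}{2h\sigma^2},$$

with the current values of $q_i$ and $d_i$. Step 3 is therefore the walk of Lemma 2, and its endpoint is $w_M=2^{-1/2}(H^{1/2}\mathbf d/(\sigma\sqrt h),\epsilon)$.

We test this endpoint against $(0,\theta)$, and against $(\phi e_l^\top,0)$ for $l\in[p]$. This gives

$$\mathbb E\Big(\sum_k\theta_k\epsilon_k\Big)^2\le4b\|\theta\|^2,\qquad(\phi^\top H\phi)\,\mathbb E\|\phi^\top\mathbf d\|^2\le4bph\sigma^2.\tag{10}$$

The first inequality also holds for the fair signs of a small block. In both cases the signs are centered, so $\mathbb E\boldsymbol\delta_B=0$. Applying the first inequality to each coordinate gives

$$\mathbb E\|\phi^\top\mathbf d\|^2\le4b\sigma^2|B''|,\qquad\mathbb E\|\phi^\top\mathbf d'\|^2\le4b\eta^2|B''|.$$

This proves (5).

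If a large block exists, then $\tau<m$, and so $ph\le pG(\tau+1)/\tau<(\tau+1)^2/\tau\le4\tau$. If also $\lambda\ge1-1/\tau$, then $\phi^\top H\phi=\frac1\tau\sum_{j<\tau}\lambda^j\ge1/e$. The second inequality in (10) now gives $\mathbb E\|\phi^\top\mathbf d\|^2\le16eb\sigma^2\tau$, which proves (6). ∎

### D. Proof of Lemma 4

*Step 1: Decompose the input.* For $|B|\ge2$, let $\psi_B=1_{B'}/|B'|-1_{B''}/|B''|$. These functions of the position have sum zero and are mutually orthogonal, with $\|\psi_B\|^2\le2/|B''|$. Let $\bar{\mathbf g}$ have rows $\bar g_i$. Telescoping the block averages gives

$$\mathbf g^\ell=\bar{\mathbf g}+\mathbf z^\ell,\qquad\mathbf z^\ell=\sum_B\psi_B(\ell)\boldsymbol\delta_B.$$

The response to $\bar{\mathbf g}$ is the constant $\sum_{j\ge1}W^j\bar{\mathbf g}$. Its squared norm is at most $n\zeta^2/(1-\rho)^2$. By Lemma 3, the response $\tilde{\mathbf s}$ to $\mathbf z$ has mean zero, so the two second moments add.

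*Step 2: Describe one mode.* Fix $\ell\in\{0,\dots,m-1\}$ and a unit eigenvector $\phi$ with eigenvalue $\lambda$. Put $\gamma_k=\sum_{j<k}\lambda^j$. If $\lambda<1$, then periodicity and $\sum_l\mathbf z^l=0$ give

$$\phi^\top\tilde{\mathbf s}^\ell=\sum_{j=1}^m\frac{\lambda^j-\lambda^m}{1-\lambda^m}\,\phi^\top\mathbf z^{\ell-j}.$$

The coefficients are nonincreasing in $j$ and lie in $[0,\lambda^j]$. If $\lambda=1$, then $\phi^\top\tilde{\mathbf s}^\ell=\sum_{0\le l<\ell}\phi^\top\mathbf z^l$.

In both cases $\phi^\top\tilde{\mathbf s}^\ell=\sum_l\chi(l)\phi^\top\mathbf z^l$ for a function $\chi:\{0,\dots,m-1\}\to[0,1]$. This function has total variation at most $2$ and satisfies $\|\chi\|^2\le\gamma_m$.

Let $c_B=\langle\chi,\psi_B\rangle$. By Lemma 3, the $\boldsymbol\delta_B$ are martingale differences. Therefore

$$\mathbb E\|\phi^\top\tilde{\mathbf s}^\ell\|^2=\sum_Bc_B^2\,\mathbb E\|\phi^\top\boldsymbol\delta_B\|^2.\tag{11}$$

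*Step 3: Bound the coefficients.* We claim that

$$\sum_B|B''|c_B^2\le2\gamma_m,\qquad\sum_{B\text{ small}}|B''|c_B^2\le4\tau,\qquad\sum_Bc_B^2\le2\lceil\log_2m\rceil.\tag{12}$$

The first bound is Bessel's inequality. For the others, let $o_B=\max_B\chi-\min_B\chi\le1$. Over any family of disjoint blocks, $\sum o_B^2\le\sum o_B\le2$.

Inside a maximal small block $A$, apply Bessel's inequality to $\chi-\min_A\chi$. This gives $\sum_{B\subseteq A}|B''|c_B^2\le2\tau o_A^2$, and summing over $A$ proves the second bound. The third bound holds because $|c_B|\le o_B$ and there are $\lceil\log_2m\rceil$ levels of splits.

*Step 4: Sum.* Insert Lemma 3 into (11), and use (12). The terms containing $\eta$ total at most $Cb\eta^2\gamma_m$. For the terms containing $\sigma$ there are two cases.

- If $\lambda<1-1/\tau$, we use (5) for all blocks. The total is at most $Cb\sigma^2\gamma_m$, and $\gamma_m\le1/(1-\lambda)\le\gamma_\tau/(1-e^{-1})$.
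- If $\lambda\ge1-1/\tau$, we use (5) for small blocks and (6) for large ones. The total is at most $Cb\sigma^2\tau\ln m$, and $\tau\le e\gamma_\tau$.

Thus every mode satisfies

$$\mathbb E\|\phi^\top\tilde{\mathbf s}^\ell\|^2\le Cb(\sigma^2\gamma_\tau\ln m+\eta^2\gamma_m).$$

The sum of $\gamma_k$ over an orthonormal eigenbasis is $\sum_iG_i(k)\le nG(k)$. This proves the lemma. ∎

### E. Proof of Lemma 7

We use two classical facts about a vector $\omega$ of independent fair signs.

- Khintchine's inequality [20]: $\mathbb E|\langle\beta,\omega\rangle|\ge\|\beta\|/\sqrt2$ for every $\beta$.
- Talagrand's inequality [19, Theorem 5.2.16]: if $F$ is convex and $A$-Lipschitz, then $\mathbb P(|F(\omega)-\mathbb EF(\omega)|\ge s)\le2e^{-c_0s^2/A^2}$, where $c_0>0$ is universal.

Let $q=p-2\ge p/3$. Draw independent uniform vectors $\omega_{i,a}\in\{\pm1\}^q$, and set

$$g_{i,a}=\frac\sigma{2\sqrt q}\Big(\omega_{i,a}-\frac1m\sum_{a'}\omega_{i,a'}\Big).$$

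*Part (i).* Fix a window of length $k\le m/2$, and let $\xi_i$ be the $i$th vector in the definition of $\Xi$. Each coordinate of $\xi_i$ is $\sigma/(2\sqrt q)$ times a weighted sum of independent signs.

Before centering, the weights belonging to agent $i'$ are $(W^j)_{ii'}$ for $j\in[k]$, placed on $k$ distinct samples. By the Cauchy–Schwarz inequality, centering over the $m$ samples retains at least a fraction $1-k/m\ge1/2$ of their squared norm. The squared weights therefore sum to at least $\frac12\sum_{j=1}^k(W^{2j})_{ii}$.

Since $w_{ii}\ge1/2$, we have $(W^{j+1})_{ii}\ge\frac12(W^j)_{ii}$. Hence

$$(W^{2j})_{ii}\ge\tfrac18\big((W^{2j-2})_{ii}+(W^{2j-1})_{ii}\big),$$

and the squared weights sum to at least $G_i(k)/16$. Using $\|\xi_i\|\ge\|\xi_i\|_1/\sqrt q$ and Khintchine's inequality, we obtain $\mathbb E\|\xi_i\|\ge\sigma\sqrt{G_i(k)}/(8\sqrt2)$. This proves (i).

*Part (ii).* For a fixed window, $\Xi$ is a seminorm of $\omega$. Centering and multiplication by $W$ are nonexpansive, and the samples in the window are distinct. Therefore

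$$\Xi\le\frac1{\sqrt n}\sum_{j=1}^k\|\mathbf g^{\ell+k-j}\|\le\frac\sigma2\sqrt{\frac k{nq}}\,\|\omega\|.$$

Part (i) and Talagrand's inequality now give

$$\mathbb P\Big(\Xi<\frac\sigma{24}\sqrt{G_-(k)}\Big)\le2\exp\Big(-\frac{c_0\,np\,G_-(k)}{432\,k}\Big).\tag{13}$$

Put $\Lambda=C_2\ln m$ and $k_0=\max\{1,\lfloor\tau_-/\Lambda\rfloor\}$. Then $\tau_-/(2\Lambda)\le k_0\le\min\{\tau_-,m/2\}$.

We claim that $pG_-(k)\ge\Lambda k^2$ for all $k\le k_0$. For $k=1$, this is the assumption on $p$. For $k\le\tau_-/\Lambda$, Lemma 1(i) gives $pG_-(k)\ge pk\Gamma_-/\tau_-\ge k\tau_-\ge\Lambda k^2$.

For $C_2$ large enough, (13) is thus at most $2m^{-3nk}$. There are at most $m^{nk}$ ways to fill a window of length $k$, and $\sum_{k\ge1}2m^{-2nk}\le2/3$. Hence some realization satisfies $\Xi\ge\sigma\sqrt{G_-(k)}/24$ in every possible window of length $k\le k_0$.

By Lemma 1(i), the window condition holds with $Q=\sigma\sqrt{G_-(k_0)}/24$, and $G_-(k_0)\ge\Gamma_-/(2\Lambda)$. ∎

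### F. Proof of Lemma 8

Fix an epoch and write $\alpha=\alpha_t$. We may assume that $\alpha>0$. For $y\ge0$,

$$\operatorname{dist}((u,y),\mathcal C)=\frac{(\sqrt\kappa\|u\|-y)_+}{\sqrt{1+\kappa}}\le\|u\|.$$

The cone term in (7) has gradient $\frac L2((u,y)-\operatorname{Proj}_{\mathcal C}(u,y))$. Consequently,

$$\|\nabla_uf_{i,a}-g_{i,a}\|\le L\|u\|,\qquad\partial_yf_{i,a}=\mu y-\beta(\sqrt\kappa\|u\|-y)_+,$$

where $\beta=L/(2+2\kappa)\in[\mu/3,\mu/2]$. Gradient steps and mixing therefore keep every $y_i$ nonnegative, and mixing preserves $\bar y$.

Let $U_\ell=\frac1n\sum_i\|u_i^\ell\|$ and $\gamma=1-\frac32\alpha\mu\in[\frac14,1)$. The formula for $\partial_yf_{i,a}$ gives $\bar y^{\ell+1}\ge\gamma\bar y^\ell+\frac29(1-\gamma)\sqrt\kappa\,U_\ell$. Hence

$$\bar y^m\ge\gamma^m\bar y^0+\frac29\sqrt\kappa\,Z,\qquad Z:=(1-\gamma)\sum_{\ell=0}^{m-1}\gamma^{m-1-\ell}U_\ell.\tag{14}$$

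Set $k=\min\{k_0,\lfloor1/(\alpha L)\rfloor\}\ge1$. Unroll the $u$-coordinates of (2) over $k$ steps. Multiplication by $W$ does not increase the average row norm. For $0\le\ell\le m-1-k$, the window condition therefore gives

$$\frac{\alpha Qk}{k_0}\le\alpha\Xi\le U_{\ell+k}+U_\ell+\alpha L\sum_{j=\ell}^{\ell+k-1}U_j.$$

Multiply by $(1-\gamma)\gamma^{m-1-\ell}$ and sum over these $\ell$. The weights increase with $\ell$, and $\alpha Lk\le1$. Thus

$$\frac{\alpha Qk}{k_0}\,\gamma^k(1-\gamma^{m-k})\le3Z.$$

Finally, we have the three estimates

$$\gamma^k\ge1-\frac3{2\kappa}\ge\frac14,\qquad1-\gamma^{m-k}\ge1-\gamma^{m/2}\ge\frac{1-\gamma^m}2,\qquad\frac{\alpha k}{k_0}\ge\min\Big\{\alpha,\frac1{2Lk_0}\Big\}.$$

They yield $Z\ge\frac Q{24}(1-\gamma^m)\min\{\alpha,1/(2Lk_0)\}$, and (14) gives (8). Every inequality used is linear in $\Xi$, $U_\ell$ and $\bar y^\ell$, so the version in expectation follows in the same way. ∎
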